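# Distributed Index Coding Determines the Capacity Region of Every Acyclic Network of Noiseless Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every acyclic network of noiseless links with $k\ge2$ independent messages, we construct one distributed index coding problem, of polynomial size and with $2\lceil\log_2 k\rceil+1$ active servers. For all positive edge capacities, the vanishing-error capacity region of the network is the limit of rescaled affine sections of the capacity region of this problem. Nonlinear codes and arbitrary source locations are allowed, and no edge removal hypothesis is used. The inner bound garbles a network code twice. The outer bound shows that the common information of the two garbled copies can be computed locally in the network.

## I. Introduction

In the index coding problem of Birk and Kol [1], one server broadcasts to receivers that already know some of the messages. Ong, Ho, and Lim [2] allowed several servers. Sadeghi, Arbabjolfaei, and Kim [3] gave every subset of messages its own server and solved the three-message case. Liu, Sadeghi, Arbabjolfaei, and Kim [4] found the sum-capacity of 213 of the 218 four-message problems with equal link capacities. The coding schemes were improved in [5], [6], and [6] completed the list. The general distributed problem remains open, and it is natural to ask how much of network information theory its solution would settle.

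The same question has been asked for one server. El Rouayheb, Sprintson, and Georghiades [7] reduced linear network coding to linear index coding. Effros, El Rouayheb, and Langberg [8], in the work closest to ours, extended the reduction to nonlinear codes. Their theorem concerns codes that meet the rate constraints exactly. They deduced a statement about capacity regions for collocated sources and left the general case open. The obstacle is related to the edge removal problem [9], [10]: a negligible number of bits, available at the wrong place, cannot simply be discarded.

This paper proves a reduction of capacity regions for arbitrary source locations, using distributed index coding. We consider acyclic networks, positive edge capacities, and vanishing error. Each network is assigned one distributed problem with fixed link capacities, and its capacity region is recovered by magnifying a section of the distributed capacity region near one point. The number of active servers is logarithmic in the number of sources, whatever the depth of the network. Hence a solution of the one-hop problem in [3], [4] would solve acyclic network coding. We do not obtain a pointwise correspondence at a fixed magnification, or a reduction to one server.

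A different kind of reduction comes from computability theory. Deciding whether a centralized broadcast rate is below a given integer is complete for recursively enumerable problems [11, Theorem 9]. This encodes any single semidecidable question about a network. It uses a new instance for each question and does not relate the two regions.

We use several known tools. The garbling is that of Yao [12], with the masked pointers of [13], in a perfectly secret form as in [14]. Common information is from [15], and inequality (10) below appears in [16]. Enforcing entropy constraints by demands is in the spirit of [17], and replicating a message to obtain a unicast problem follows [18]. The new step is to use two garblings to make an arbitrary nonlinear edge symbol entropically unique, and therefore locally computable.

Logarithms are binary, $[n]=\{1,\ldots,n\}$, and $x(A)=(x_i:i\in A)$. All random variables take finitely many values.

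## II. System Model and Problem Setup

We use the model of [4]. There are $n$ independent uniform messages $x_i\in\{0,1\}^{t_i}$. Server $J\subseteq[n]$ broadcasts an $r_J$-bit function of $x(J)$ to all receivers. It is *active* if its link capacity $C_J$ is positive. Receiver $i$ knows $x(A_i)$, where $i\notin A_i$, and wants $x_i$.

A nonnegative rate tuple $(\rho_i)$ is achievable if, for every $\epsilon>0$, some code with error probability at most $\epsilon$ and some positive integer $r$ satisfy $\rho_i\le t_i/r$ and $r_J/r\le C_J$ for all $i,J$. The capacity region $\mathscr C$ is the closure of the set of achievable tuples. By repeating a code of sufficiently small error, we may take $r$ arbitrarily large.

A *network* is a directed acyclic graph with edge set $E$, sources $S=[k]$ placed at arbitrary nodes, and a finite set $D$ of demands. Demand $d$ asks for source $s(d)$ at some node. For an edge $e$, let $\mathrm{In}(e)\subseteq S\cup E$ consist of the sources at its tail and the edges entering its tail. Define $\mathrm{In}(d)$ in the same way at the node of $d$.

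In a network code, the sources are independent uniform strings $y_s\in\{0,1\}^{r_s}$. Edge $e$ carries
$$y_e=f_e\big(y(\mathrm{In}(e))\big)\in\{0,1\}^{r_e},$$
and $y_{s(d)}$ is estimated from $y(\mathrm{In}(d))$. For positive edge capacities $\mathbf c=(c_e)$, the capacity region $\mathscr N(\mathbf c)$ is defined as above, with $R_s\le r_s/r$ and $r_e/r\le c_e$.

**Theorem 1.** Consider an acyclic network with $k\ge2$ sources, and let $m=k+|E|+|D|$. There is an explicit distributed index coding problem with $O(m^2)$ messages and $2\lceil\log k\rceil+1$ active servers of integer capacity, and an explicit affine map $\Phi$ with integer coefficients, such that the following hold for all $\mathbf c>0$ and $\mathbf R\ge0$.

(a) If $\mathbf R\in\mathscr N(\mathbf c)$ and $0<\delta<1$, then $\Phi(\theta(1-\delta)\mathbf R,\theta\mathbf c)\in\mathscr C$ for all sufficiently small $\theta>0$.

(b) If $\Phi(\theta\mathbf R,\theta\mathbf c)\in\mathscr C$ for some $\theta>0$, then $\mathbf R\in\mathscr N(\mathbf c)$.

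Consequently,
$$\mathscr N(\mathbf c)=\operatorname{cl}\bigcup_{\theta>0}\{\mathbf R\ge0:\Phi(\theta\mathbf R,\theta\mathbf c)\in\mathscr C\}.$$

The side information, the link capacities, and $\Phi$ do not depend on $\mathbf R$ or $\mathbf c$. The proof uses two standard facts.

**Fact 1** (Strong functional representation [19, Theorem 1]). For every pair $(U,V)$ there are a random variable $\Lambda$ independent of $U$ and a function $g$ such that $(U,g(U,\Lambda))$ is distributed as $(U,V)$ and
$$H(g(U,\Lambda)\mid\Lambda)\le I(U;V)+\log(I(U;V)+1)+4.$$
Replacing $\Lambda$ by the function $g(\cdot,\Lambda)$ makes it finite.

**Fact 2** (Random coding [20]). Let $U_1,\ldots,U_p,\Lambda$ be independent. Each of finitely many receivers observes a function of these variables and wants one of $p$ messages. Encode message $s$ with an independent random codebook of length $\ell$, drawn i.i.d. as $U_s$, and use $\ell$ independent copies of $\Lambda$. Let message $s$ have $\lfloor\ell\mu_s\rfloor$ bits, where either $\mu_s=0$ or $\mu_s<I(U_s;O)$ for the observation $O$ of every receiver that wants it. Then the average error probability tends to zero as $\ell\to\infty$.

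## III. Reduction to Index Coding

### A. Existing Centralized Reduction

The reduction of [8] adds one message for each edge. The server uses this message as a one-time pad for the edge symbol. One receiver checks that the symbol is determined by the inputs of the edge.

A code that only approaches capacity passes this check up to a negligible conditional entropy. That is too weak for the tail of the edge to compute the symbol, even approximately.

**Example 1.** Let an edge have independent uniform $\tau$-bit inputs $U_0,U_1$. Let its symbol be $Y=U_T$, where $T$ is an independent fair bit held elsewhere in the network. Then $H(Y|U_0,U_1)\le1$. Put $\Delta(U,V)=H(U|V)+H(V|U)$. For every $\hat Y$ generated from the inputs, conditioning on $T$ and the triangle inequality give
$$\Delta(Y,\hat Y)\ge\tfrac12\Delta(U_0,\hat Y)+\tfrac12\Delta(U_1,\hat Y)\ge\tau .$$

The construction below prevents such a hidden bit from having a large effect.

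### B. Distributed Reduction

We specify the problem through the formal variables of Table I. The *base variables* are $B=(X_1,\ldots,X_k,K)$, and all others are *derived*. Each variable $v$ has a *size* $\rho_v$. Each derived variable also has a *scope*, the set of base variables on which it may depend. Put
$$\kappa=2k+6|E|+1,\qquad \sigma=k+\kappa .$$

**Table I.** Variables of the reduction, for $s\in S$, $e\in E$, $d\in D$, and $a,b\in\{0,1\}$.

| Variable | Role | Size | Scope |
|---|---|---|---|
| $X_s$ | source | $1$ | (base) |
| $K$ | masks and keys | $\kappa$ | (base) |
| $W_s^b$ | source label | $1$ | $X_s,K$ |
| $Z_e^{ab}$ | garbled table | $2$ | $K$ |
| $W_e^b$ | edge label | $1$ | $B$ |
| $Y_e$ | edge symbol | $c_e$ | $B$ |
| $G_d$ | bin index | $1-R_{s(d)}$ | $B$ |
| $Y'_e,\ G'_d$ | fillers | $1-c_e,\ R_{s(d)}$ | $B$ |
| $Q$ | complement | $\sigma-2k-2\lvert E\rvert$ | $B$ |
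| $Q_e^b$ | complement | $\sigma-2\lvert\mathrm{In}(e)\rvert-3$ | $B$ |

Let $W$ be the tuple of all labels, and define the *views*
$$V_e^{ab}=\big(W^a(\mathrm{In}(e)),\,Z_e^{ab}\big).$$
A *rule* $v\leftarrow A$ requires that $v$ be recoverable from the variables in $A$. We impose
$$W_e^b\leftarrow V_e^{ab},\tag{1}$$
$$W_e^b\leftarrow (Y_e,K),\tag{2}$$
$$X_{s(d)}\leftarrow \big(W^0(\mathrm{In}(d)),K,G_d\big),\tag{3}$$
$$B\leftarrow (W,Q),\tag{4}$$
$$B\leftarrow (V_e^{0b},V_e^{1b},Q_e^b).\tag{5}$$
Each of (4) and (5) stands for one rule per base variable.

*Servers.* A main server holds all of $B$. Write $s-1$ with $\lceil\log k\rceil$ binary digits. For each position $j$ and each $z\in\{0,1\}$, side server $(j,z)$ holds $K$ and those $X_s$ whose $j$-th digit is $z$. Derived variables are assigned as follows.

- Each $W_s^b$ has one *version* at every side server that holds $X_s$.
- Each $Z_e^{ab}$ has one version at $(1,0)$ and one at $(1,1)$.
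- Every other derived variable has a single version, at the main server.

Thus the scope of a derived variable is the intersection of the sets of base variables held by its servers.

Versions are treated as separate variables of the same size, and (1)–(5) refer to first versions. For each later version $v'$ of a first version $v$, we add
$$v\leftarrow v',\qquad v'\leftarrow v.\tag{6}$$
For every version $v$ of every derived variable, we add
$$v\leftarrow B.\tag{7}$$

*Messages and receivers.* Give each variable $v$ a message of rate $\rho_v$. A server stores the messages of the base variables it holds and of the versions assigned to it. Its link capacity is the total size of those versions. Because of the fillers, this is a positive integer independent of $(\mathbf R,\mathbf c)$. Each rule $v\leftarrow A$ gives a receiver that wants message $v$ and knows the messages in $A$. Call this the *multicast problem*.

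To reach the model of Section II, replace message $v$ by one copy for each rule with left side $v$. All copies have rate $\rho_v$ and are stored wherever $v$ was. The receiver of $v\leftarrow A$ wants its own copy. It knows the other copies of $v$ and all copies of the messages in $A$.

This is the problem of Theorem 1, and $\Phi(\mathbf R,\mathbf c)$ is its tuple of message rates. There are $O(m^2)$ rules, hence $O(m^2)$ messages.

**Lemma 1.** We have $\Phi(\mathbf R,\mathbf c)\in\mathscr C$ if and only if $(\rho_v)$ is in the capacity region of the multicast problem.

*Proof.* Given a multicast code, apply it to the bitwise sum of the copies of each message. Each receiver decodes the sum and removes the other copies.

Conversely, take a code for the problem with copies, with error probability at most $\epsilon$. Let $U_v$ be the tuple of copies of $v$. For a rule $v\leftarrow A$, let $O$ consist of all broadcasts and $U(A)$. Let $M$ be the copy that belongs to this rule, and $M'$ the other copies of $v$. By independence and Fano's inequality,
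$$I(U_v;O)\ge I(M;O|M')=I(M;O,M')\ge(1-\epsilon)H(M)-1.$$
Apply Fact 2 to the variables $U_v$, running the given encoders on each coordinate of the codewords. This gives multicast codes with the same link usage. The rate loss vanishes as $\epsilon\to0$ and $r\to\infty$. ∎

## IV. Inner Bound

We prove Theorem 1(a). Let $\mathbf R\in\mathscr N(\mathbf c)$. Then $(1-\delta/2)\mathbf R$ is achievable. By Fano's inequality, a code with small error and large $r$ satisfies $r_e\le rc_e$ and
$$I\big(y_{s(d)};y(\mathrm{In}(d))\big)>(r+1)(1-\delta)R_{s(d)}\tag{8}$$
whenever $R_{s(d)}>0$. Fix such a code. Addition of strings below is bitwise modulo two.

### A. Garbling the Network Code

For $u\in S\cup E$ and $b\in\{0,1\}$, take a mask $M_u^b\in\{0,1\}^{r_u}$ and one key $K_u^b[p]$ for each $p\in\{0,1\}^{r_u}$. All masks and keys are independent and uniform. The label of a value $y$ is
$$L_u^b(y)=\big(y+M_u^b,\ K_u^b[y+M_u^b]\big).$$
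Its first component is called the *pointer*.

The table of an edge $e$ has one row for each pointer tuple $\mathbf p=(p_u:u\in\mathrm{In}(e))$. Every key of $u$ consists of disjoint segments $\langle e,b,\mathbf p\rangle$, one for each edge $e$ with $u\in\mathrm{In}(e)$, each $b$, and each row $\mathbf p$. Such a segment is as long as a label of $e$. Since the network is acyclic, this defines finite key lengths in reverse topological order. Set $W_u^b=L_u^b(y_u)$ and
$$Z_e^{ab}[\mathbf p]=L_e^b\Big(f_e\big((p_u+M_u^a)_{u\in\mathrm{In}(e)}\big)\Big)+\sum_{u\in\mathrm{In}(e)}K_u^a[p_u]\langle e,b,\mathbf p\rangle .$$

A key is *active* if it occurs in $W$. The active row of $Z_e^{ab}$ is the one indexed by the pointers of $W^a(\mathrm{In}(e))$. That row equals $W_e^b$ plus segments of active input keys. Hence (1) holds.

**Lemma 2.** The labels in $W$ are independent and uniform. For each $e$ and $b$, so are the following, taken together: $W_e^b$, the labels in $W^0(\mathrm{In}(e))$ and $W^1(\mathrm{In}(e))$, and the inactive rows of $Z_e^{0b}$ and $Z_e^{1b}$, listed in increasing order.

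*Proof.* Given the sources, the pointers are independent and uniform. Given also the masks, the active keys are independent and uniform. This proves the first claim.

Now condition on the sources, the masks, the active keys, and all keys of $e$. This fixes $W$ and the term $L_e^b(\cdot)$ in every row. An inactive row $\mathbf p$ of $Z_e^{ab}$ differs from the active row in some coordinate $u$. It therefore includes the summand $K_u^a[p_u]\langle e,b,\mathbf p\rangle$, a segment of an inactive key. These segments are still independent and uniform, and each occurs in only one row of the two tables. So the inactive rows are conditionally independent and uniform. ∎

### B. Padding

Let $\tau=\lceil r/\theta\rceil$. Take $\theta\le1$ so small that all sizes at $(\theta(1-\delta)\mathbf R,\theta\mathbf c)$ are nonnegative. Require also that $\tau$ exceed the length of every table and the total length of all masks and keys.

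Let $X_s$ be $\tau$ uniform bits whose first $r_s$ bits are $y_s$. Extend each label to $\tau$ bits with fresh uniform bits. Append to $Z_e^{ab}$ the bits just added to $W_e^b$, followed by fresh uniform bits up to length $2\tau$. Each table needs at most $\tau$ fresh bits. So the masks, keys, and fresh bits fit in a uniform string $K$ of $\kappa\tau$ bits.

All scopes are respected, and (1) still holds. Rule (2) holds with $Y_e=y_e$, whose length is at most $rc_e\le\tau\theta c_e$.

By Lemma 2, $W$ is uniform on $2^{2(k+|E|)\tau}$ values. Each table $Z_e^{ab}$ has $\tau$ bits determined by the input labels and $W_e^b$, and its other $\tau$ bits are uniform. For $a=0,1$, these two uniform parts are independent of each other and of the input labels and $W_e^b$. Hence $(V_e^{0b},V_e^{1b})$ is uniform on $2^{(2|\mathrm{In}(e)|+3)\tau}$ values.

Let $Q$ be the index of $B$ among the strings that give the same $W$. Let $Q_e^b$ be its index among those that give the same $(V_e^{0b},V_e^{1b})$. Since $B$ is a uniform string of $\sigma\tau$ bits, the lengths of these indices are exactly $\tau$ times their sizes. Rules (4) and (5) hold. Take the fillers to be constant and all versions of a variable to be equal, so that (6) and (7) hold.

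### C. Encoding and Decoding

Use $\ell$ independent repetitions of this construction. The pair $(W^0(\mathrm{In}(d)),K)$ determines $y(\mathrm{In}(d))$. If $R_{s(d)}>0$, then (8) and $\tau\theta\le r+1$ give
$$H\big(X_{s(d)}\mid W^0(\mathrm{In}(d)),K\big)<\tau\big(1-\theta(1-\delta)R_{s(d)}\big)=\tau\rho_{G_d}.$$
By the Slepian–Wolf theorem [20], a bin index $G_d$ of $\lfloor\ell\tau\rho_{G_d}\rfloor$ bits satisfies (3) with error probability tending to zero. If $R_{s(d)}=0$, let $G_d$ be the whole source sequence.

Every variable $v$ can now be written with $\lfloor\ell\tau\rho_v\rfloor$ bits. Give its message that length, and use the base messages as the base variables. For each version assigned to it, a server broadcasts the value of that version plus the corresponding message. Server $J$ thus sends at most $\ell\tau C_J$ bits.

The receiver of $v\leftarrow A$ uses its messages to obtain the values of the variables in $A$, and then computes the value of $v$. If $v$ is a base variable, this is the desired message. Otherwise the receiver adds the value to the broadcast for $v$. Letting $\ell\to\infty$ and applying Lemma 1 proves Theorem 1(a). ∎

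## V. Outer Bound

We prove Theorem 1(b). Fix $\theta>0$ with $\Phi(\theta\mathbf R,\theta\mathbf c)\in\mathscr C$, and let $\rho_v$ be the corresponding sizes. The index codes are now arbitrary and need not resemble those of Section IV.

We work along a sequence $\tau\to\infty$, with a random variable $\Lambda$ that represents public randomness. We use the shorthand
$$h(U|V)=H(U|V,\Lambda),\qquad i(U;V)=I(U;V|\Lambda),$$
and write $U\approx V$ if $h(U|V)+h(V|U)=o(\tau)$. This relation is transitive. Replacing a variable by an equivalent one changes any $h$-entropy by $o(\tau)$.

**Lemma 3.** The variables of Table I can be realized as random variables, together with some $\Lambda$, so that:

1. $X_1,\ldots,X_k,K,\Lambda$ are independent, and $H(v)=\tau\rho_v+o(\tau)$ for each base variable $v$;
2. each derived variable $v$ is a function of $\Lambda$ and its scope, and $h(v)\le\tau\rho_v+o(\tau)$;
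3. $h(v|A)=o(\tau)$ for every rule $v\leftarrow A$ in (1)–(5).

The independence in item 1 and the functional dependence in item 2 are exact.

*Proof.* By Lemma 1 there are multicast codes with vanishing error in which server $J$ sends at most $\tau C_J$ bits and message $v$ has $\tau\rho_v+o(\tau)$ bits. Here any surplus message bits are fixed at values that do not increase the error probability. We let each message play the role of its variable.

For server $J$, let $B_J$ be its base messages, $P_J$ its other messages, and $O_J$ its output. Let $O$ be the tuple of all outputs. By (7), every $P_J$ is decodable from $(O,B)$. Fano's inequality and the choice of link capacities give
$$\sum_J H(O_J|B)\ge H(O|B)\ge\tau\sum_JC_J-o(\tau).$$
Since $H(O_J)\le\tau C_J$, it follows that $I(O_J;B_J)=o(\tau)$ for each $J$.

Given $B$, the pairs $(O_J,P_J)$ are independent, and the law of each depends only on $B_J$. We may therefore regenerate them without changing the joint law. Apply Fact 1 twice for each server, with fresh randomness, to write
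$$O_J=g_J(B_J,\Lambda_J),\qquad P_J=g'_J(B_J,O_J,\Lambda'_J),$$
where $H(O_J|\Lambda_J)=o(\tau)$. Let $\Lambda$ collect all $\Lambda_J$ and $\Lambda'_J$. Then $h(O)=o(\tau)$, and Fano's inequality gives, for every rule,
$$h(v|A)\le h(O)+H(v|A,O)=o(\tau).$$
Each version at server $J$ is now a function of $(B_J,\Lambda)$.

It remains to pass to intersections of the sets $B_J$. Suppose $U=g(B_1,\Lambda)$ and $U'=g'(B_2,\Lambda)$ satisfy $U\approx U'$, where $B_1,B_2$ are sets of base variables. Form $U''$ from $U'$ by replacing the arguments in $B_2\setminus B_1$ with fresh independent copies. Then $(U,U'',\Lambda)$ has the law of $(U,U',\Lambda)$, so $U\approx U''$.

Add the fresh copies to $\Lambda$. This preserves the equivalence and all $h$-entropies of the earlier variables. It also makes $U''$ a function of $(B_1\cap B_2,\Lambda)$.

By (6), all versions of a variable are equivalent. Applying this step a bounded number of times gives an equivalent variable with the scope in Table I. ∎

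The next lemma shows that the two views determine the edge label up to equivalence. This is what excludes the behavior in Example 1.

**Lemma 4.** For every $e$ and $b$, we have $h(W_e^b)=\tau+o(\tau)$. Moreover, let $U$ be any jointly distributed random variable with
$$h(U)\ge\tau-o(\tau),\qquad h(U|V_e^{0b})+h(U|V_e^{1b})=o(\tau).$$
Then $U\approx W_e^b$.

*Proof.* By (4),
$$h(W)\ge h(B)-h(Q)-o(\tau)\ge2(k+|E|)\tau-o(\tau).$$
There are $2(k+|E|)$ labels, each with $h$-entropy at most $\tau+o(\tau)$. This proves the first claim.

In the same way, (5) gives $h(V_e^{0b},V_e^{1b})\ge(2|\mathrm{In}(e)|+3)\tau-o(\tau)$. Each view has $h$-entropy at most $(|\mathrm{In}(e)|+2)\tau+o(\tau)$. Therefore
$$i(V_e^{0b};V_e^{1b})\le\tau+o(\tau).\tag{9}$$
For arbitrary $F,V,V'$, we have $i(F;V)\le i(F,V';V)\le i(V';V)+h(F|V')$, and so
$$h(F)\le h(F|V)+h(F|V')+i(V;V').\tag{10}$$
Apply (10) to $F=(U,W_e^b)$ and the two views. By (1), (9), and the hypothesis, $h(U,W_e^b)\le\tau+o(\tau)$. Each of $U$ and $W_e^b$ has $h$-entropy at least $\tau-o(\tau)$, so they are equivalent. ∎

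Write $W_u=(W_u^0,W_u^1)$. We now compute equivalent labels inside the network.

**Lemma 5.** Put $\hat W_s=W_s$ for $s\in S$. There are fresh independent random variables $\Lambda_e$ and functions $g_e$ such that
$$\hat W_e=g_e\big(\hat W(\mathrm{In}(e)),K,\Lambda,\Lambda_e\big)$$
satisfies, for every $e$ and $b$,
$$\hat W_e^b\approx W_e^b,\qquad h(\hat W_e|K)\le\tau\theta c_e+o(\tau).$$

*Proof.* Proceed in topological order. Let $T=(\hat W(\mathrm{In}(e)),K,\Lambda)$. Use $\Lambda_e$ to draw $\hat W_e$ from the conditional law of $W_e$ given $T$. Then $(\hat W_e,T)$ and $(W_e,T)$ have the same law. In particular, $h(\hat W_e^b)=\tau+o(\tau)$, and (2) gives
$$h(\hat W_e|K)=h(W_e|K)\le h(Y_e)+o(\tau)\le\tau\theta c_e+o(\tau).$$

Put $\hat V^{ab}=(\hat W^a(\mathrm{In}(e)),Z_e^{ab})$. By induction, $\hat V^{ab}\approx V_e^{ab}$. Since $Z_e^{ab}$ is a function of $(K,\Lambda)$, the variable $\hat V^{ab}$ is a function of $T$. Equality of the two laws and (1) therefore give
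$$h(\hat W_e^b|\hat V^{ab})=h(W_e^b|\hat V^{ab})=o(\tau).$$
Hence $h(\hat W_e^b|V_e^{ab})=o(\tau)$ for $a=0,1$. Lemma 4 yields $\hat W_e^b\approx W_e^b$. ∎

*Proof of Theorem 1(b).* Let $\Lambda^*=(K,\Lambda,(\Lambda_e)_{e\in E})$. Then $X_1,\ldots,X_k,\Lambda^*$ are independent. Place $X_s$ at source $s$ and reveal $\Lambda^*$ to every node.

By Lemma 3, the node holding $X_s$ can compute $\hat W_s$. By Lemma 5, the tail of $e$ can compute $\hat W_e$ from its inputs, and
$$H(\hat W_e|\Lambda^*)\le\tau\theta c_e+o(\tau).\tag{11}$$
For a demand $d$ with $s=s(d)$, Lemma 5 and (3) give
$$H\big(X_s\mid\hat W(\mathrm{In}(d)),\Lambda^*\big)\le h\big(X_s\mid W^0(\mathrm{In}(d)),K\big)+o(\tau)\le h(G_d)+o(\tau).$$
Since $H(X_s)=\tau+o(\tau)$ and $h(G_d)\le\tau(1-\theta R_s)+o(\tau)$,
$$I\big(X_s;\hat W(\mathrm{In}(d)),\Lambda^*\big)\ge\tau\theta R_s-o(\tau).\tag{12}$$

Fix $\eta>0$ and then a large $\tau$. Apply Fact 2 to the inputs $X_s$ and the public randomness $\Lambda^*$, running the local maps on each of the $\ell$ coordinates.

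Averaged over codebooks, the resulting edge sequences are i.i.d. So edge $e$ can convey its sequence with $\lceil\ell(H(\hat W_e|\Lambda^*)+1)\rceil$ bits and vanishing error, by lossless source coding conditioned on the public randomness. By the union bound, the total error probability tends to zero as $\ell\to\infty$. Some fixed choice of codebooks and public randomness does at least as well as the average, and this choice is a deterministic network code.

Take $r=\lceil(1+\eta)\ell\tau\theta\rceil$. Because every $c_e$ is positive, (11) gives $r_e\le rc_e$ once $\tau$ is large. By (12), every source rate can be made at least $R_s/(1+\eta)-\eta$. Letting $\eta\to0$ gives $\mathbf R\in\mathscr N(\mathbf c)$. ∎

## VI. Consequences

Theorem 1 transfers both weighted sum-capacities and linear converse bounds.

**Corollary 1.** In the setting of Theorem 1, the following hold.

1. For $\mathbf c>0$ and weights $\boldsymbol\lambda\ge0$,
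$$\sup_{\mathbf R\in\mathscr N(\mathbf c)}\boldsymbol\lambda\cdot\mathbf R=\lim_{\theta\downarrow0}\frac1\theta\sup\{\boldsymbol\lambda\cdot\mathbf R:\ \mathbf R\ge0,\ \Phi(\mathbf R,\theta\mathbf c)\in\mathscr C\}.$$
2. An inequality $\boldsymbol\lambda\cdot\mathbf R\le\boldsymbol\mu\cdot\mathbf c$ holds for all $\mathbf c>0$ and $\mathbf R\in\mathscr N(\mathbf c)$ if and only if it holds for all $\mathbf c>0$ and $\mathbf R\ge0$ with $\Phi(\mathbf R,\mathbf c)\in\mathscr C$.

*Proof.* By Theorem 1(b), every rescaled section lies in $\mathscr N(\mathbf c)$. By Theorem 1(a), for each $\mathbf R\in\mathscr N(\mathbf c)$ and $0<\delta<1$, the sections contain $(1-\delta)\mathbf R$ for all small $\theta$. Both claims follow by homogeneity, on letting $\delta\to0$. ∎

For $k=2$, the construction has three active servers. Three-server index coding therefore determines the capacity region of every acyclic two-source network, including every two-unicast network.

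Three questions remain open here. First, the garbled tables are exponentially long in the length of the network code, and we do not know whether one value of $\theta$ can serve all codes. Second, the side servers are used only to obtain the exact scopes of $W_s^b$ and $Z_e^{ab}$ in Lemma 3. Dispensing with them would give the same theorem for centralized index coding. Third, the outer bound uses random coding, so it makes no assertion about zero-error capacity.
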